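# Nuclear Norm Minimization via Active Subspace Tracking: An Optimal Linear Rate for Every Smooth Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nuclear norm solvers that alternate between a $k\times k$ convex sub-problem and a single warm-started power step. We prove that such a solver can converge linearly for every smooth convex loss, without strict complementarity, quadratic growth or uniqueness of the solution. The rate depends on one number $\kappa$, determined by a singular value gap of the optimal gradient that exists in every nontrivial problem. With momentum, accuracy $\epsilon$ takes $O(\sqrt\kappa\log(1/\epsilon))+\mathrm{poly}(\kappa)$ iterations in any dimension. A lower bound shows that the leading term is optimal among deterministic methods. We also show that the original active subspace algorithm of Hsieh and Olsen need not identify the optimal subspace in finitely many steps, and that it converges only like $t^{-2}$ on a $3\times3$ matrix completion problem.

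## 1. Introduction

Our subject is the problem

$$F^*=\min_{X\in\mathbb R^{m\times n}}F(X),\qquad F(X)=f(X)+\lambda\|X\|_*,\tag{1}$$

where $\lambda>0$ and $f$ is convex with an $L$-Lipschitz gradient. We assume that the solution set is nonempty and bounded, as it is whenever $f$ is bounded below.

Hsieh & Olsen (2014) attack (1) by selecting a small subspace with a warm-started power method and minimizing $F$ on it. Their main result, Theorem 9, asserts an asymptotic linear rate. Its proof uses exact sub-problem solutions and the strict complementarity condition

$$\lambda\ \text{is not a singular value of}\ X^*-\nabla f(X^*).\tag{2}$$

It also uses their Theorem 7, on finite identification of the optimal subspace, to which we give a counterexample.

Many linear rates have since been proved for (1) and its constrained relatives, each under a regularity hypothesis. Zhou & So (2017) establish an error bound for structured losses under strict complementarity, and show that it can fail otherwise. Allen-Zhu et al. (2017) and Zhang et al. (2023) use forms of strong convexity. Ding et al. (2020a;b) and Qi et al. (2026) use an eigengap together with quadratic growth of the objective around the solution set. Garber (2026) dispenses with strict complementarity, but keeps quadratic growth and needs all solutions to have the same rank. Is any such hypothesis necessary, and what is the best rate that one power step per iteration can deliver?

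To state our answer, let $G^*=-\nabla f(X^*)$, which is the same at all solutions. Write its singular values as $\lambda\ge\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Take $R>0$ with $\|X^*\|_F\le R$ for some solution, and choose $k,\delta$ with

$$0<\delta\le\sigma_k-\sigma_{k+1},\qquad\kappa=\frac{\lambda+LR}{\delta}.\tag{3}$$

This does not restrict $f$. If $G^*=0$ then $X^*=0$, and otherwise we may take $k$ to be the multiplicity of $\sigma_1$. When $X^*\neq0$ satisfies (2), this $k$ is the rank of $X^*$.

We show that one power step per iteration, on a subspace of dimension $k$, gives the rate $e^{-\Omega(t/\kappa)}$. Momentum improves the asymptotic rate to $e^{-\Omega(t/\sqrt\kappa)}$, which is optimal. Our bounds are non-asymptotic. They involve neither the dimensions, nor a growth constant, nor the smallest nonzero singular value of $X^*$.

**Applications.** The results cover matrix completion with any set of observed entries and multivariate regression with any design matrix. They also cover losses that are not twice differentiable, such as the Huber and squared hinge losses.

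## 2. Background Material

We write $\|\cdot\|$ for the Frobenius norm. Replacing $F(X)$ by $F(RX)/(R(\lambda+LR))$ leaves $\kappa$ unchanged. Except in the examples and the lower bound, we therefore normalize

$$R=1,\qquad\lambda+L=1,\qquad\delta=1/\kappa\le1.$$

Objective errors are thus measured in units of $R(\lambda+LR)$.

We use two standard facts. First, if $h$ is convex and $\Lambda$-smooth (its gradient is $\Lambda$-Lipschitz), then (Nesterov, 2004, Theorem 2.1.5)

$$\begin{aligned}\|\nabla h(x)-\nabla h(y)\|^2&\le2\Lambda\big(h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big),\\ \|\nabla h(x)-\nabla h(y)\|^2&\le\Lambda\langle\nabla h(x)-\nabla h(y),x-y\rangle.\end{aligned}\tag{4}$$

Second, let $P,P'$ project onto the bottom $k$ eigenvectors of symmetric matrices $Z,Z'$. If the $k$-th smallest eigenvalue of $Z$ is at least $\gamma>0$ below the $(k+1)$-st smallest of $Z'$, then (Davis & Kahan, 1970)

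$$\|(I-P')P\|=\|P-P'\|/\sqrt2\le\|Z-Z'\|/\gamma.\tag{5}$$

We work with the usual semidefinite form of (1), as in Jaggi & Sulovský (2010). Let $N=m+n$. For a symmetric $N\times N$ matrix $M$, let $X(M)$ be twice its upper right $m\times n$ block. For $0\le\mu\le1$ put

$$\Phi_\mu(M)=f(X(M))+\lambda\operatorname{tr}M+\tfrac\mu2\|M\|^2,\qquad \nabla\Phi_\mu(M)=\lambda I+\mu M+\begin{bmatrix}0&\nabla f\\ \nabla f^\top&0\end{bmatrix}.$$

The function $\Phi_0$ is $2$-smooth and $\Phi_\mu$ is $3$-smooth. For $M\succeq0$ we have $F(X(M))\le\Phi_0(M)$. If $X^*=U\Sigma V^\top$ is a solution with $\|X^*\|\le1$, then $M_0=\frac12[U;V]\Sigma[U;V]^\top$ satisfies $\Phi_0(M_0)=F^*$ and $\|M_0\|\le1$.

For $\mu>0$, let $M_\mu$ minimize $\Phi_\mu$ over $M\succeq0$. For all $\mu\in[0,1]$, the matrix $Z_\mu=\nabla\Phi_\mu(M_\mu)$ satisfies $Z_\mu\succeq0$ and $Z_\mu M_\mu=0$. The eigenvalues of $Z_0$ are $\lambda\pm\sigma_i$ and possibly $\lambda$. They lie in $[0,2]$, with a gap of at least $\delta$ after the $k$-th smallest.

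**Constants.** We set $K=c_0\kappa$, where $c_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute, and in the lemmas below they do not depend on $c_0$. Thus each of the finitely many factors $O(\kappa^a)$, $a>0$, arising there is at most $K^a$. A matrix is $O(a)$ if its Frobenius norm is.

## 3. The Proposed Method

### 3.1. Active subspace tracking

The algorithm of Hsieh & Olsen (2014), which we call HO, keeps the singular vectors of $X$ and those of $X-\nabla f(X)$ with singular value above $\lambda$. It then minimizes $F$ over matrices with columns and rows in their spans.

We instead track the bottom $k$-dimensional eigenspace of $Z_\mu$. This space contains the range of $M_\mu$, but it may also contain directions of weight zero. With $P_\mu$ its projector, the error of an orthonormal $Q\in\mathbb R^{N\times k}$ is

$$d_\mu(Q)=\|(I-P_\mu)Q\|.$$

**Relationship to other subspace methods.** The pairing of a warm-started power step with a small convex problem is taken from HO. Minimizing out a core matrix while moving its subspaces also appears in OptSpace (Keshavan et al., 2010). The role of the multiplicity of the extreme eigenvalue of the optimal gradient is known from Garber (2021), Ding et al. (2020a) and Ding & Grimmer (2023). Our power step has the form introduced by Oja (1982), and Garber & Fisher (2022) analyze a related iteration over projection matrices under strict complementarity. The momentum is that of Nesterov (2004). For momentum in eigenvector computations, see Xu et al. (2018) and Aguié et al. (2026).

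### 3.2. Step 1: Solving the $k\times k$ sub-problem

Given $Y\in\mathbb R^{N\times k}$ of full rank, we solve

$$\min\{\Phi_\mu(M):M=YSY^\top,\ S\succeq0\}\tag{6}$$

to objective accuracy $\xi^2$, where $\xi=K^{-24}\sqrt\mu$. Any feasible $M$ of that accuracy may be returned. For $\mu=0$ this means an exact minimizer, chosen arbitrarily.

### 3.3. Step 2: Updating the subspace

Let $Q$ be orthonormal with $Q^\top Y=I$, and let $M$ be the matrix returned for (6). Define

$$\operatorname{Res}(Y;Q)=(I-YQ^\top)\nabla\Phi_\mu(M)Y.$$

An *iteration* is one evaluation of $\operatorname{Res}$. Apart from (6), it multiplies $\nabla f$ and $\nabla f^\top$ by one block of $k$ vectors each, and takes $O(Nk^2)$ further operations.

**Algorithm 1: Plain subspace tracking** ($\mu=0$)

> **Input:** orthonormal $Q\in\mathbb R^{N\times k}$.
>
> For $t=0,1,\dots$:
> 1. Solve (6) with $Y=Q$, and output $X_t=X(M)$.
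> 2. Take a *plain step*: $Q\leftarrow\mathtt{QR}\big(Q-\frac1{12}\operatorname{Res}(Q;Q)\big)$.

### 3.4. Adding momentum

Let $\theta=(12\kappa)^{-1/2}$, $\beta=(1-\theta)/(1+\theta)$ and $T=\lceil24\theta^{-1}\ln K\rceil$.

**Algorithm 2: Accelerated subspace tracking**

> **Input:** orthonormal $Q\in\mathbb R^{N\times k}$.
>
> For stages $j=1,2,\dots$, with $\mu=\mu_j=K^{-6-2j}$:
> 1. While $\|\operatorname{Res}(Q;Q)\|>K^{-20}\sqrt\mu$, take a plain step.
> 2. Output $X(M)$, where $M$ is the latest solution of (6).
> 3. Set $A_0=Y_0=Q$. For $t=0,\dots,T-1$, set
> $$A_{t+1}=Y_t-\tfrac16\operatorname{Res}(Y_t;Q),\qquad Y_{t+1}=A_{t+1}+\beta(A_{t+1}-A_t).$$
> 4. Set $Q\leftarrow\mathtt{QR}(Y_T)$.

Line 3 preserves $Q^\top Y_t=I$, because $Q^\top\operatorname{Res}(Y_t;Q)=0$. All outputs of both algorithms have rank at most $k$.

## 4. Convergence Analysis

We first explain why HO has to be modified.

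**Theorem 1.** *Run HO with exact singular value decompositions and exact sub-problem solutions.*

*(a) There is a strongly convex $3\times1$ regression problem satisfying (2) on which the active subspace never contains $X^*$.*

*(b) There is a $3\times3$ matrix completion problem with a unique solution on which $F(X_t)-F^*=\Theta(t^{-2})$.*

*In both cases the starting point can be arbitrarily close to $X^*$.*

See Appendix 6.1. Part (a) contradicts Theorems 7 and 8 of Hsieh & Olsen (2014). Part (b) shows that HO can lose its linear rate when (2) fails. Algorithm 1 has no such exception.

**Theorem 2.** *If initially $d_0(Q)\le K^{-3}$, then Algorithm 1 satisfies $F(X_t)-F^*\le e^{-t/(200\kappa)}$ for all $t\ge0$.*

See Appendix 6.3. The idea is to weight the subspace error by the square root of the optimal core matrix. The weighted error contracts however flat $f$ is, and it controls the change in the gradient. The directions of weight zero then follow a perturbed power method.

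Our main result improves $\kappa$ to $\sqrt\kappa$ and allows inexact sub-problem solutions.

**Theorem 3.** *Suppose that initially $d_0(Q)\le K^{-3}$. For every $\epsilon\in(0,1)$, Algorithm 2 outputs a matrix of rank at most $k$ with $F(X)-F^*\le\epsilon$ within*

$$O\Big(\sqrt\kappa\,\log\frac{2\kappa}\epsilon+\min\Big\{\kappa\log\frac{2\kappa}\epsilon,\ \kappa^{48}\Big\}\Big)$$

*iterations.*

See Appendix 6.4. We show that, up to small errors, the weighted subspace error follows Nesterov's method on a strongly convex function with condition number $12\kappa$. The algorithm never needs to know the weight.

The next result supplies the starting point and accounts for the work inside (6).

**Theorem 4.** *With probability at least $1-p$, a matrix $Q$ with $d_0(Q)\le K^{-3}$ can be computed from scratch using $\mathrm{poly}(k,\kappa)\log(N/p)$ products of gradients or their transposes with vectors. Including all sub-problems, accuracy $\epsilon$ is reached with*

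$$\mathrm{poly}(k,\kappa)\big(\log(N/p)+\log^2(1/\epsilon)\big)$$

*such products and function values.*

See Appendix 6.5.

For the lower bound we allow a much larger class of algorithms. In each round, a *method of width $w$* chooses any subspaces $\mathcal U,\mathcal V$ of dimension at most $w$. It learns $f(X)$, $\nabla f(X)v$ and $\nabla f(X)^\top u$ for all $u\in\mathcal U$, all $v\in\mathcal V$, and all $X$ with columns in $\mathcal U$ and rows in $\mathcal V$. It finally outputs a matrix of rank at most $w$. Each of our iterations is one round of width $k$.

**Theorem 5.** *Let $\lambda,L,R>0$, $0<\delta\le\lambda/2$ and $0<\omega\le1/2$, and let $t,w\ge1$ be integers. For every deterministic method of width $w$, there is a convex $L$-smooth quadratic $f$, with $m=n=O(wt)$, such that:*

- *the unique solution is $Ruu^\top$ for a unit vector $u$, and (3) holds with $k=1$;*
- *even when given a unit vector whose angle to $u$ has sine $\omega$, the method outputs after $t$ rounds a matrix with*

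$$F(X)-F^*\ge\frac R{15}\min\big\{LR,\ \delta\omega^2e^{-16t/\sqrt\kappa}\big\}.$$

See Appendix 6.6. Thus every dimension-free guarantee needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds as $\epsilon\to0$, however good the warm start.

## 5. Comparison with Other Solvers

The table lists hypotheses under which linear rates are known. The Frank–Wolfe and preconditioned methods are stated for constrained or semidefinite versions of (1).

| Method | Hypothesis | Spectral work per iteration |
|---|---|---|
| Proximal gradient (Zhou & So, 2017) | structured loss, strict complementarity | singular value thresholding |
| Block Frank–Wolfe (Allen-Zhu et al., 2017) | strong convexity | partial SVD |
| Spectral Frank–Wolfe (Ding et al., 2020a;b) | quadratic growth, eigengap | partial eigendecomposition |
| Preconditioned gradient (Zhang et al., 2023) | restricted strong convexity | one block product |
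| Garber (2026) | quadratic growth, common rank | three extreme eigenvectors |
| Theorems 2 and 3 | the gap (3) only | one block product |

The instance in Theorem 1(b) violates both strict complementarity and quadratic growth, so none of the earlier rows applies to it. Our theorems apply with $k=2$ and $\kappa=3$.

The results have limits. The algorithms take $k,L,R$ as inputs, and Algorithm 2 and the initialization also take $\delta$. On degenerate problems $k$ can exceed the rank of the solution. When $f$ is well conditioned and $\delta$ is tiny, earlier bounds can be smaller. The exponent $48$, which bounds the number of unaccelerated steps, has not been optimized, and we make no claim about practical running times.

## 6. Appendix

### 6.1. Proof of Theorem 1

The active subspace of HO contains the current iterate, so $F$ never increases.

**(a)** Take $\lambda=1$ and $f(x)=\frac12(x_1-2)^2+\frac12x_2^2+x_3^2$. The solution is $e_1$, and $e_1-\nabla f(e_1)=2e_1$, so (2) holds.

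Suppose $F(x)<2$ and $x_2x_3\ne0$. Then $x_1>0$. The vector $x-\nabla f(x)=(2,0,-x_3)$ has norm above $\lambda$, so the active subspace is the plane with normal

$$v=x\times(2,0,-x_3)=(-x_2x_3,\ (2+x_1)x_3,\ -2x_2).$$

No entry of $v$ vanishes, so the plane does not contain $e_1$. The next iterate $x^+$ is therefore not optimal, and it is nonzero since $F(0)=2$. Hence $\nabla F(x^+)$ is a nonzero multiple of $v$. Its last two entries are multiples of $x_2^+$ and $x_3^+$, so $x_2^+x_3^+\ne0$. Induction proves (a).

**(b)** Take $\lambda=2$ and observe only the diagonal, with values $(3,1,2)$. Then

$$-\nabla f(X)=2I-Z,\qquad Z=\operatorname{diag}(z_1,z_2,z_3)=\operatorname{diag}(X_{11}-1,\ 1+X_{22},\ X_{33}).$$

We use the following consequence of the SVD: if $0\prec G\preceq2I$ and $\langle G,S\rangle=2\|S\|_*$, then $S\succeq0$ and $(2I-G)S=0$.

The matrix $X^*=e_1e_1^\top$ is optimal, with $G^*=\operatorname{diag}(2,1,2)$. Every solution is thus positive semidefinite with diagonal $(1,0,0)$, so $X^*$ is unique. For $X=yy^\top$,

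$$F(X)-F^*=\tfrac12z_1^2+y_2^2+\tfrac12y_2^4+\tfrac12y_3^4.\tag{7}$$

Consider $X=yy^\top$ with

$$y^\top Zy=0,\qquad y_1\ge\tfrac12,\qquad y_2=\tau s^3,\qquad y_3=s,\qquad1\le|\tau|\le2,$$

where $s>0$ is small. Such points exist, since the first equation has a root $y_1$ near $1$. They satisfy $z_1=-s^4+O(s^6)$, $z_2=1+O(s^6)$ and $z_3=s^2$.

*The active subspace.* The matrix $X-\nabla f(X)=2I+yy^\top-Z$ is positive definite, so HO selects the eigenvectors of $yy^\top-Z$ with positive eigenvalue. For $x\perp y$ we have $x_1^2=O(s^2)(x_2^2+x_3^2)$, so $Z$ is positive definite on $y^\perp$. There is therefore at most one positive eigenvalue. Comparison with the block $\left[\begin{smallmatrix}1&s\\s&0\end{smallmatrix}\right]$ on coordinates $1,3$ shows that it exists and equals $\vartheta=1+s^2+O(s^3)$. Its eigenvector is $(\vartheta I+Z)^{-1}y$.

Both active subspaces thus equal the plane with normal $v_i=(z_j-z_l)(\vartheta+z_i)/y_i$, where $(i,j,l)$ runs cyclically. Substitution gives

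$$v_2/v_3=-(2/\tau)\big(1-s^2/2+O(s^3)\big).$$

*The next iterate.* Since $F(X^+)\le F(X)$, the matrix $X^+$ is close to $X^*$ and $2I-Z^+\succ0$. Apply the SVD fact to the optimality condition on the plane. It shows that $X^+\succeq0$, with range in the kernel of the compression of $Z^+$ to the plane. This compression is nonzero, because its quadratic form is positive at $(0,v_3,-v_2)$. Hence $X^+=y^+y^{+\top}$, with $y_1^+$ near $1$ and $Z^+y^+$ parallel to $v$. In particular $y^{+\top}Z^+y^+=0$.

By (7), $s_+:=y_3^+=O(s)$. Parallelism gives $z_2^+y_2^+=(v_2/v_3)s_+^3$. Therefore

$$y_2^+=\tau_+s_+^3,\qquad\tau_+=-(2/\tau)\big(1-s^2/2+O(s^3)\big),$$

where $\tau_+=v_2/(v_3z_2^+)$, and $y_1^+=1+O(s^4)$. Since $v$ is orthogonal to $y^+/y_1^+-y/y_1$,

$$s_+-s=-\tau_+(\tau_+s_+^3-\tau s^3)+O(s^5)=-(\tau_+^2+2)s^3+O(s^5).$$

*Induction.* Put $\ell=\ln(|\tau|/\sqrt2)+s^2/4$. The last two displays give $\ell+\ell_+=O(s^3)$, so $|\ell_+|\le|\ell|+O(s-s_+)$. Starting from $\tau_0=\sqrt2$ and small $s_0$, we obtain $|\ell_t|=O(s_0)$ for all $t$. Thus $1\le|\tau_t|\le2$ persists. Then $s_{t+1}^{-2}-s_t^{-2}=\Theta(1)$, and (7) gives $F(X_t)-F^*=\Theta(s_t^4)=\Theta(t^{-2})$. As $\|X_t-X^*\|=\Theta(s_t)$, quadratic growth fails too. □

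### 6.2. Two lemmas on the sub-problem

From now on $0\le\mu\le K^{-8}$.

**Lemma 1.** *The eigenvalues of $Z_\mu$ lie in $[0,3]$, with a gap of at least $\delta/2$ after the $k$-th. For $0\le\nu<\mu$, the number $\Delta=\|M_\nu\|^2-\|M_\mu\|^2$ is nonnegative, and*

$$|d_\mu(Q)-d_\nu(Q)|\le2\kappa\big(\sqrt{\mu\Delta}+2\mu\big).$$

*Proof.* Let $D=M_\nu-M_\mu$ and $H=\nabla\Phi_0(M_\nu)-\nabla\Phi_0(M_\mu)$. Complementarity gives $\langle Z_\nu-Z_\mu,D\rangle\le0$. Also $Z_\nu-Z_\mu=H+\nu D-(\mu-\nu)M_\mu$. By (4),

$$\tfrac12\|H\|^2\le\langle H,D\rangle\le(\mu-\nu)\langle M_\mu,D\rangle.$$

Thus $\Delta\ge2\langle M_\mu,D\rangle\ge0$, and in particular $\|M_\mu\|\le1$. It follows that $\|Z_\nu-Z_\mu\|\le\sqrt{\mu\Delta}+2\mu$. For $\nu=0$ this is at most $3K^{-4}\le\delta/4$. Weyl's inequality and (5) with $\gamma=\delta/2$ finish the proof. □

Fix $\mu$, and use an orthonormal basis whose first $k$ vectors span the range of $P_\mu$. All blocks in Appendices 6.2–6.4 refer to such a basis. Then

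$$Z_\mu=\operatorname{diag}(\Lambda_1,\Lambda_2),\qquad M_\mu=\operatorname{diag}(S_*,0),\qquad\tfrac\delta2I\preceq\Lambda_2\preceq3I.$$

Put $C=S_*^{1/2}$, so that $\|C\|_2\le1$ and $\Lambda_1C=0$. The operator $\mathcal L(B)=\Lambda_2B-B\Lambda_1$ is self-adjoint with spectrum in $[\delta/2,3]$, and

$$\mathcal L(B)C=\Lambda_2BC.\tag{8}$$

**Lemma 2.** *Let $Y=[I;B]$ with $\|B\|\le1$, and let $\hat M=Y\hat SY^\top$ solve (6) exactly. Put $\hat Z=\nabla\Phi_\mu(\hat M)$, $E=\hat Z-Z_\mu$ and $b=BC$.*

*(a) $\Phi_\mu(\hat M)-\Phi_\mu(M_\mu)\le8\|B\|^2$ and $\|E\|\le7\|B\|$.*

*(b) $\|E\|\le10\|b\|$, and*

$$\tfrac13\|E\|^2\le2\langle E_{21}C,b\rangle+\langle b,\Lambda_2b\rangle+\|E\|\|b\|^2.\tag{9}$$

*(c) If $\mu>0$, there is a convex $3$-smooth function $\psi\ge0$ with $\psi(0)=0$, not depending on $B$, such that*

$$E_{21}=\nabla\psi(BS_*)+O(\|B\|^{3/2}\mu^{-1/4}).$$

*Proof.* Define $g$ by

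$$\Phi_\mu(M)-\Phi_\mu(M_\mu)=\langle Z_\mu,M\rangle+g(M).$$

It is $3$-smooth and $\mu$-strongly convex, with minimum $0$ at $M_\mu$, and $E=\nabla g(\hat M)$.

(a) The feasible point $M=YS_*Y^\top$ has $\langle Z_\mu,M\rangle\le3\|B\|^2$ and $\|M-M_\mu\|^2\le3\|B\|^2$. This gives the first bound. Since $\langle Z_\mu,\hat M\rangle\ge0$, we also get $g(\hat M)\le8\|B\|^2$. By (4), $\|E\|^2\le48\|B\|^2$.

(b) Optimality in (6) means $Y^\top\hat ZY\succeq0$ and $\langle\hat Z,\hat M\rangle=0$. The second condition gives $\langle E,\hat M\rangle\le0$, so by (4),

$$\tfrac13\|E\|^2\le\langle E,\hat M-M_\mu\rangle\le-\langle E_{11},S_*\rangle.$$

The first condition gives

$$0\le\langle Y^\top\hat ZY,S_*\rangle=\langle E_{11},S_*\rangle+2\langle E_{21}C,b\rangle+\langle b,(\Lambda_2+E_{22})b\rangle.$$

Adding these proves (9). Since $\|E\|\le7$, we obtain $\frac13\|E\|^2\le2\|E\|\|b\|+10\|b\|^2$, whence $\|E\|\le10\|b\|$.

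(c) Define

$$\psi(W)=\frac12\min_{S\succeq0}\left\{\langle\Lambda_1,S\rangle+g\left(\begin{bmatrix}S&W^\top\\W&0\end{bmatrix}\right)\right\}.$$

The minimum is attained by strong convexity. The function $\psi$ is convex and nonnegative, and $\psi(0)=0$. Freezing the minimizing $S$ gives a $3$-smooth upper bound that touches $\psi$ at $W$. Hence $\psi$ is differentiable and $3$-smooth, and $\nabla\psi(W)$ is the $(2,1)$ block of $\nabla g$ at the minimizing matrix.

For $W=BS_*$, call that matrix $\tilde M$, its leading block $\tilde S$, and put $\tilde E=\nabla g(\tilde M)$. Testing $S=S_*$ gives $g(\tilde M)\le3\|B\|^2$. Together with $g(\hat M)\le8\|B\|^2$, this yields

$$\|\tilde E\|\le7\|B\|,\qquad\|\hat M-M_\mu\|,\ \|\tilde M-M_\mu\|\le4\|B\|/\sqrt\mu.\tag{10}$$

The two optimality conditions imply

$$\langle\Lambda_1+\tilde E_{11},\hat S-\tilde S\rangle\ge0,\qquad\langle Y^\top\hat ZY,\tilde S-\hat S\rangle\ge0.$$

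Since $Y^\top\hat ZY=\Lambda_1+E_{11}+O(\|B\|^2)$, their sum gives $\langle E_{11}-\tilde E_{11},\hat S-\tilde S\rangle\le O(\|B\|^3/\sqrt\mu)$. Finally, by (4),

$$\tfrac13\|E-\tilde E\|^2\le\langle E_{11}-\tilde E_{11},\hat S-\tilde S\rangle+2\langle E_{21}-\tilde E_{21},B(\hat S-S_*)\rangle+\langle E_{22}-\tilde E_{22},B\hat SB^\top\rangle.$$

By (10), which also gives $\|\hat S\|\le5/\sqrt\mu$, the last two terms are $O(\|B\|^3/\sqrt\mu)$. Taking square roots proves (c). □

If $M$ solves (6) to accuracy $\xi^2$, then (4) and $\langle\hat Z,M-\hat M\rangle\ge0$ give

$$\|\nabla\Phi_\mu(M)-\hat Z\|\le\sqrt6\,\xi.\tag{11}$$

### 6.3. Proof of Theorem 2

**Lemma 3.** *Fix $\mu$ and run plain steps from $Q_0$, where $d=d_\mu(Q_0)\le2K^{-3}$. Let $\rho_t=\|\operatorname{Res}(Q_t;Q_t)\|$. For all $t\ge0$,*

$$d_\mu(Q_t)=O\big(\kappa e^{-t/(400\kappa)}d+\kappa^2\xi\big),\qquad\rho_t=O\big(d_\mu(Q_t)+\xi\big),\qquad d_\mu(Q_t)=O(\kappa^2)(\rho_t+\xi).$$

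*Proof.* Consider one step from a basis $Q$ of the range of $Y=[I;B]$, with $\|B\|\le K^{-2}$. Then $d_\mu(Q)\le\|B\|\le2d_\mu(Q)$. With $Y_\perp=[-B^\top;I]$, we have

$$I-QQ^\top=Y_\perp(I+BB^\top)^{-1}Y_\perp^\top,\qquad Y_\perp^\top\hat ZY=\mathcal L(B)+E_{21}+O(\|B\|^2).$$

Together with (11), this gives $\rho=O(\|B\|+\xi)$, the second claim.

Multiply the updated basis on the right by the inverse of the top block of $Q$. The result has top block $I+O(\|B\|^2+\xi)$. The new subspace is therefore the range of $[I;B^+]$, where

$$B^+=B-\tfrac1{12}\big(\mathcal L(B)+E_{21}\big)+O(\|B\|^2+\xi),\qquad\|B^+-B\|=O(\rho).\tag{12}$$

Let $b=BC$, $h=\Lambda_2b+E_{21}C$ and $a=\langle b,\Lambda_2b\rangle+\frac13\|E\|^2$. Lemma 2(b) gives $2\langle h,b\rangle\ge a-10\|b\|^3$. Also $\|h\|^2\le6a$ and $a\ge\frac\delta2\|b\|^2$. Hence

$$\|b-h/12\|^2\le\|b\|^2-a/24+\|b\|^3\le(1-\delta/48+\|b\|)\|b\|^2.$$

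Using (8), (12) and $\|E\|\le10\|b\|$, we obtain

$$\begin{aligned}\|B^+C\|&\le(1-\delta/96)\|BC\|+O(\|B\|^2+\xi),\\ \|B^+\|&\le(1-\delta/24)\|B\|+\|BC\|+O(\|B\|^2+\xi).\end{aligned}$$

Define the norm $\mathcal N(B)=\|BC\|+\frac\delta{192}\|B\|$. Then

$$\mathcal N(B^+)\le(1-\delta/192)\mathcal N(B)+O(\|B\|^2+\xi).$$

Since $\|B\|^2\le192\,\delta c_0^{-2}\mathcal N(B)$, for large $c_0$ this gives

$$\mathcal N(B^+)\le(1-\delta/400)\mathcal N(B)+O(\xi).\tag{13}$$

Iterating yields $\|B_t\|=O(\kappa e^{-t/(400\kappa)}d+\kappa^2\xi)$. This is at most $K^{-2}$, so the hypothesis on $B$ persists, and the first claim follows. For the third claim, (12) and (13) give

$$\tfrac\delta{400}\mathcal N(B)\le\mathcal N(B-B^+)+O(\xi)=O(\rho+\xi).\qquad\square$$

For Theorem 2, take $\mu=\xi=0$. Lemmas 2(a) and 3 give

$$F(X_t)-F^*\le32\,d_0(Q_t)^2=O(\kappa^2K^{-6})e^{-t/(200\kappa)}\le e^{-t/(200\kappa)}.\qquad\square$$

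### 6.4. Proof of Theorem 3

The next lemma is a standard stability estimate for Nesterov's method (cf. Schmidt et al., 2011). We prove the form that we need.

**Lemma 4.** *Let $J$ be $\frac\delta2$-strongly convex and $6$-smooth, with minimum $J(0)=0$. Let $x_0=y_0$ and*

$$x_{t+1}=y_t-\tfrac16(\nabla J(y_t)+e_t),\qquad y_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t).$$

*With $q=1-\theta/2$, we have $\|y_t\|\le4\sqrt\kappa\big(q^t\|y_0\|+\sum_{i<t}q^{t-1-i}\|e_i\|\big)$.*

*Proof.* Put $\alpha=\delta/2=6\theta^2$. Define $z_t$ by $(1+\theta)y_t=x_t+\theta z_t$, and let $v_t^2=J(x_t)+\frac\alpha2\|z_t\|^2$. Dropping the index, write $h=\nabla J(y)$ and $w=(1-\theta)z+\theta y$. Then

$$z^+=w-(h+e)/(6\theta),\qquad\theta w=(1-\theta)(y-x)+\theta y.$$

If $e=0$, then $J(x^+)\le J(y)-\|h\|^2/12$, and so

$$\begin{aligned}v_+^2&\le J(y)-\theta\langle h,w\rangle+\tfrac\alpha2\|w\|^2\\&\le(1-\theta)\big(J(y)+\langle h,x-y\rangle+\tfrac\alpha2\|z\|^2\big)+\theta\big(J(y)-\langle h,y\rangle+\tfrac\alpha2\|y\|^2\big)\le(1-\theta)v^2.\end{aligned}$$

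By (4), $\sqrt J$ is $\sqrt3$-Lipschitz. A nonzero $e$ therefore changes $v_+$ by at most $\|e\|/\sqrt6$, and $v_{t+1}\le qv_t+\|e_t\|$. The claim follows from $v_0\le2\|y_0\|$ and $\|y_t\|\le\max(\|x_t\|,\|z_t\|)\le2\sqrt\kappa\,v_t$. □

**Lemma 5.** *If $\mu>0$ and $d=d_\mu(Q)\le K^{-18}\sqrt\mu$, then lines 3–4 of Algorithm 2 produce a basis $Q'$ with $d_\mu(Q')\le K^{-22}\sqrt\mu$.*

*Proof.* Rotate the first $k$ basis vectors so that the top block of $Q$ is symmetric positive definite. It then equals $I+O(d^2)$. Let $y_t$ be the bottom block of $Y_t$, and put $r=K^{-16}\sqrt\mu$. We prove by induction that $\|y_t\|\le r$. This holds at $t=0$, since $\|y_0\|=d$.

Suppose $\|y_i\|\le r$ for all $i<t$. Since $Q^\top Y_i=I$, the top block of $Y_i$ is $I+O(r^2)$. So $Y_i$ has the same range as $[I;B]$ with $B=y_i+O(r^3)$. By Lemma 2(a), $E=O(r)$ and $Q^\top\hat ZY_i=\Lambda_1+O(r)$. By (11) and Lemma 2(c), the bottom block of $\operatorname{Res}(Y_i;Q)$ is

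$$\Lambda_2y_i+E_{21}-y_i\Lambda_1+O(r^2+\xi)=\mathcal L(y_i)+\nabla\psi(y_iS_*)+O(\xi).\tag{14}$$

Here we used $r^2\le r^{3/2}\mu^{-1/4}=\xi$.

We apply Lemma 4 twice. First, multiply the bottom block of the recursion on the right by $C$. By (8), the expression (14) becomes $\nabla J(y_iC)+O(\xi)$, where

$$J(b)=\tfrac12\langle b,\Lambda_2b\rangle+\psi(bC).$$

This function satisfies the hypotheses of Lemma 4, even if $C$ is singular. Therefore

$$\|y_iC\|=O(\sqrt\kappa\,q^id+\kappa\xi)\qquad(i\le t).$$

Second, view (14) as the gradient of $\frac12\langle y,\mathcal L(y)\rangle$ plus an error of norm at most $3\|y_iC\|+O(\xi)$. Lemma 4 now gives

$$\|y_t\|=O\big(\sqrt\kappa\,q^td+\kappa\,tq^{t-1}d+\kappa^2\xi\big)=O(\kappa^2)\big(e^{-\theta t/4}d+\xi\big).$$

This is at most $r$, which closes the induction.

At $t=T$ we have $e^{-\theta T/4}\le K^{-6}$, so $\|y_T\|\le K^{-22}\sqrt\mu$. Since $Q^\top Y_T=I$, all singular values of $Y_T$ are at least $1$. Hence $d_\mu(Q')\le\|y_T\|$. □

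*Proof of Theorem 3.* Let $D_j$ be the value of $d_{\mu_j}(Q)$ at the start of stage $j$. We claim that

$$D_j\le2K^{-3}\quad\text{and}\quad D_j\le2K^2\sqrt{\mu_j}.\tag{15}$$

For $j=1$, this follows from Lemma 1 with $\nu=0$.

Assume (15) at stage $j$, and write $\mu=\mu_j$. The first two estimates of Lemma 3 show that line 1 stops after $O(\kappa\log K)$ plain steps. The third shows that then $d_\mu(Q)\le K^{-18}\sqrt\mu$. By Lemma 2(a), the output satisfies

$$F(X)\le\Phi_\mu(M_\mu)+32K^{-36}\mu+\xi^2\le F^*+\mu,\tag{16}$$

since $\Phi_\mu(M_\mu)\le\Phi_\mu(M_0)\le F^*+\mu/2$.

Put $\Delta_{j+1}=\|M_{\mu_{j+1}}\|^2-\|M_{\mu_j}\|^2\in[0,1]$. Lemmas 5 and 1, with $\mu_j=K^2\mu_{j+1}$, give

$$D_{j+1}\le\sqrt{\mu_{j+1}}\,\big(K^{-21}+K^2\sqrt{\Delta_{j+1}}+K^{-(j+1)}\big).\tag{17}$$

As $\sqrt{\mu_{j+1}}\le K^{-5}$, this proves (15) for $j+1$.

Now suppose $j\ge21$ and $\Delta_j\le K^{-46}$. Then (17) gives $D_j\le3K^{-21}\sqrt{\mu_j}$. By Lemma 3, the first residual of the stage is already below the threshold, so no plain step is taken. The $\Delta_j$ telescope and sum to at most $1$. Thus at most $K^{46}+20$ stages contain a plain step.

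By (16), accuracy $\epsilon$ is reached by stage $j_\epsilon\le1+\log(1/\epsilon)/(2\log K)$. The number of iterations up to that point is at most

$$j_\epsilon(T+1)+\min\{j_\epsilon,\ K^{46}+20\}\cdot O(\kappa\log K).$$

Since $T=O(\sqrt\kappa\log K)$ and $c_0$ is now fixed, this is the stated bound. □

### 6.5. Proof of Theorem 4

**Initialization.** We use the Frank–Wolfe scheme of Jaggi & Sulovský (2010), followed by subspace iteration. The set $\mathcal D=\{M\succeq0:\operatorname{tr}M\le\sqrt k\}$ contains $M_0$ and has squared diameter at most $2k$.

Run Frank–Wolfe on $\Phi_0$ over $\mathcal D$ from zero, with steps $\gamma_t=2/(t+2)$. Solve each linear problem to additive accuracy $\zeta/2$, where $\zeta=K^{-8}$. The objective errors satisfy

$$h_{t+1}\le(1-\gamma_t)h_t+\gamma_t\zeta/2+2k\gamma_t^2.$$

By induction, $h_t\le\zeta/2+8k/(t+2)$ for $t\ge1$. So $O(k/\zeta)$ steps give $M$ with error at most $\zeta$.

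Each linear problem asks for an approximate extreme eigenvector of a matrix of spectral norm $O(\sqrt k)$. For a positive semidefinite matrix, $O(\eta^{-1}\log(N/p'))$ power steps from a random start give a Rayleigh quotient of at least $1-\eta$ times the largest eigenvalue, with probability at least $1-p'$ (Kuczyński & Woźniakowski, 1992). A shift and a union bound show that $\mathrm{poly}(k,\kappa)\log(N/p)$ products suffice for all steps, with failure probability at most $p/2$.

By (4), $Z=\nabla\Phi_0(M)$ satisfies $\|Z-Z_0\|\le3K^{-4}$. So $Z$ has a gap of at least $\delta/2$, and by (5) its bottom $k$-dimensional eigenspace is within $K^{-3}/2$ of that of $Z_0$.

Apply subspace iteration to $3I-Z$ from a Gaussian block, written $[\Omega_1;\Omega_2]$ in the eigenbasis of $Z$. After $t$ steps the error is at most $(1-\delta/8)^t\|\Omega_2\Omega_1^{-1}\|$. The reciprocal norm of each row of $\Omega_1^{-1}$ is distributed as the absolute value of a standard Gaussian. Hence $\|\Omega_2\Omega_1^{-1}\|\le\mathrm{poly}(N/p)$ with probability at least $1-p/2$. So $O(\kappa\log(NK/p))$ steps give $d_0(Q)\le K^{-3}$.

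**Sub-problems.** Write (6) in an orthonormal basis of the range of $Y$. By (10), its solution lies in $\{S\succeq0:\|S\|\le5/\sqrt\mu\}$. This body has outer-to-inner radius ratio $O(\sqrt k)$, and the objective varies by $O(\sqrt k/\mu)$ on it.

In dimension $D$, the ellipsoid method reaches accuracy $\eta$ with $O(D^2\log(2aV/\eta))$ value and gradient evaluations, where $a$ bounds the radius ratio and $V$ the variation (Bubeck, 2015, Theorem 2.4). Here this is $O(k^4\log(kK/\mu))$ evaluations, each costing one value of $f$ and $2k$ products. All stages used have $\mu\ge K^{-8}\epsilon$. Multiplying by the bound of Theorem 3 completes the proof. □

### 6.6. Proof of Theorem 5

We embed the tridiagonal quadratic of Nesterov (2004) in (1), and use a resisting oracle (Nemirovski & Yudin, 1983).

**The instance.** Put

$$\gamma=R(1-\omega^2),\qquad\hat\kappa=\frac{\lambda+L\gamma}\delta,\qquad q=\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}.$$

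Let $H\in\mathbb R^{2t\times2t}$ be tridiagonal, with off-diagonal entries $-1/4$ and diagonal entries $1/2$, except that the last is $(2-q)/4$. Then $0\preceq H\preceq I$. Put $D=\delta I+(\lambda-\delta)H$.

Let $b_i$ be proportional to $q^i$, with $\|b\|^2=\omega^2/(1-\omega^2)\le1/3$. The identity $(1-q)^2/q=4/(\hat\kappa-1)$ gives $(D+L\gamma H)b=ae_1$ for a scalar $a$.

Index rows and columns by $0,\dots,2t$, and define

$$f\left(\begin{bmatrix}x_0&y^\top\\x&W\end{bmatrix}\right)=\frac L2\big((x_0-c)^2+x^\top Hx+y^\top Hy\big)-a(x_1+y_1)-\langle\lambda I-D,W\rangle,$$

where $c=\gamma+(\lambda-b^\top Db)/L$. This function is convex and $L$-smooth.

Let $u=\sqrt{1-\omega^2}\,[1;b]$, $X^*=Ruu^\top$ and $\Gamma=[-b,\ I]$. Direct differentiation gives

$$G^*=-\nabla f(X^*)=\lambda I-\Gamma^\top D\Gamma.$$

The kernel of $\Gamma$ is spanned by $u$, and $\Gamma\Gamma^\top=I+bb^\top$. Thus $G^*u=\lambda u$, and the other eigenvalues of $G^*$ lie in $[-\lambda/3,\lambda-\delta]$. So $X^*$ is optimal and $\sigma_1-\sigma_2\ge\delta$. Moreover,

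$$F(X)-F^*\ge\tfrac L2(x_0-\gamma)^2+\lambda\|X\|_*-\langle G^*,X\rangle,\tag{18}$$

which also shows that the solution is unique.

**Matrices with short support.** Let $\Pi$ project onto coordinates $0,\dots,t$, and suppose $X=\Pi X\Pi$. We have

$$\|(I-\Pi)u\|^2=\frac{\omega^2q^{2t}}{1+q^{2t}}\ge\tfrac12\omega^2q^{2t}.$$

Since $-(\lambda-\delta)I\preceq G^*\preceq(\lambda-\delta)I+\delta uu^\top$, it follows that $\|\Pi G^*\Pi\|_2\le\lambda-\frac12\delta\omega^2q^{2t}$. Either $x_0<\gamma/2$ or $\|X\|_*\ge\gamma/2$. So (18) gives

$$F(X)-F^*\ge\min\{L\gamma^2/8,\ \gamma\delta\omega^2q^{2t}/4\}.$$

Here $\gamma\ge3R/4$ and $\hat\kappa\ge\max(2,3\kappa/4)$. Hence $\ln(1/q)\le2/(\sqrt{\hat\kappa}-1)\le8/\sqrt\kappa$, and the bound of the theorem holds for such $X$.

**The resisting oracle.** Take $n=2t+1+2w(t+1)$ and $f_U(X)=f(U^\top XU)$, where $U=[u_0,\dots,u_{2t}]$ has orthonormal columns. This problem has the same parameters and optimal value, and its unique solution is $UX^*U^\top$. Its objective at $X$ is at least $F(U^\top XU)$. Give the method the vector $u_0$, whose angle to $Uu$ has sine $\omega$.

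In round $j$, choose $u_j$ orthogonal to $u_0,\dots,u_{j-1}$ and to every subspace queried so far, including those of round $j$. Require all later columns to be orthogonal to these subspaces too. After multiplication by $U^\top$, all matrices and vectors queried in round $j$ are supported on coordinates $0,\dots,j-1$. Since $H$ and $D$ are tridiagonal, the answers depend only on $u_0,\dots,u_j$. They are therefore consistent with all later choices.

After round $t$, choose the remaining columns also orthogonal to the row and column spaces of the output $X$. Then $U^\top XU$ is supported on coordinates $0,\dots,t$, and the preceding bound applies. □
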